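# Solving Zero-Sum Extensive-Form Games in Almost-Linear Time at Rate 1/ε Using Censored Mirror Prox

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing methods for two-player zero-sum extensive-form games offer a choice. First-order methods reach accuracy $\varepsilon$ at rate $1/\varepsilon$, but the number of tree traversals they need grows polynomially with the game. Sampling methods have nearly linear cost in the size of the game, but their rate is $1/\varepsilon^2$. This paper obtains both advantages at once with a censored mirror prox (CMP) method. Each terminal history acts as a worker, and its stale gradient is reused while the resulting error is certified to be small relative to the movement of the iterate. For every perfect-recall game with $N$ terminal histories and at most $D$ moves per player, CMP deterministically finds an $\varepsilon$-equilibrium in $O(N(D+\log N)^2\log N/\varepsilon)$ operations. After a preprocessing step it needs $N^{1+o(1)}/\varepsilon$ operations, whatever the depth.

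## I. Introduction

Extensive-form games are the standard model of sequential competition with hidden information. Their trees are so large that the dependence of a solver on size matters as much as its convergence rate. A two-player zero-sum game with perfect recall can be written as [2], [3]

$$\min_{\mathbf x}\max_{\mathbf y} f(\mathbf x,\mathbf y)\quad\text{with}\quad f(\mathbf x,\mathbf y)\triangleq\sum_{z\in\mathcal Z}c_zu_zx_zy_z. \tag{1}$$

Here $\mathcal Z$ is the set of $N\ge2$ terminal histories, and $u_z\in[-1,1]$ is the payment from player 1 to player 2. The numbers $c_z>0$, $x_z$ and $y_z$ are the products of the move probabilities of chance, player 1 and player 2 along $z$. Every pair of strategies satisfies

$$\sum_{z\in\mathcal Z}c_zx_zy_z=1. \tag{2}$$

We suppress forced moves, so the game tree has fewer than $2N$ nodes. A pair is an $\varepsilon$-equilibrium if

$$\operatorname{gap}(\mathbf x,\mathbf y)\triangleq\max_{\mathbf y'}f(\mathbf x,\mathbf y')-\min_{\mathbf x'}f(\mathbf x',\mathbf y)\le\varepsilon .$$

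Matrix games can be solved in $\tilde O(N/\varepsilon)$ time [4]. To our knowledge, it has remained open whether a bound almost linear in $N$ and linear in $1/\varepsilon$ holds for general extensive-form games, even with randomization. We prove such a bound by treating the sum in (1) as a distributed problem and censoring its terms.

### A. Prior Art

Most solvers traverse the whole tree in each iteration. Counterfactual regret minimization (CFR) has a $1/\varepsilon^2$ guarantee [5]. First-order methods with dilated regularizers attain $1/\varepsilon$ [6]–[9]. The bound in [9] is $\tilde O(\log|\mathcal V|/\varepsilon)$ traversals, where $|\mathcal V|$ bounds the number of reduced pure strategies of a player. The same work shows that its regularizer is essentially optimal for online mirror descent. However, $\log|\mathcal V|$ is already of order $\sqrt N$ when the players alternate publicly observed binary moves, and it can be of order $N$.

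Visiting only part of the tree is a second approach [10]. Balanced sampling [11], [12] needs $\tilde O(Dn/\varepsilon^2)$ sampled plays, where $n=O(N)$ counts pairs of an information set and an action. Lazy-CFR [13] postpones the update of an information set until enough reach probability has accumulated. It is the closest precedent for our trigger, but its rate is also $1/\varepsilon^2$.

Faster methods exist in special regimes. General linear programming solvers depend only logarithmically on $1/\varepsilon$, but their bounds are at least quadratic in $n$ [14] unless there is further structure, such as small treewidth [15]. Improvements for matrix games appear in [16], [17]. Box–simplex games, in which each player moves once, admit $\tilde O(N/\varepsilon)$ time through area convexity [18]. They were also treated in [19] by randomized coordinate descent with local smoothness constants.

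Censoring comes from a different literature. Lazily aggregated gradient descent [20] lets a server reuse stale worker gradients. In the censored heavy ball method of Chen, Blum and Sadler [1], a worker is silent when its squared gradient change is at most a constant times the squared last step. A Lyapunov function then absorbs the error. They also show that a small smoothness constant certifies this inequality in advance. We use these two ideas, without the heavy ball term. The use of proximal terms and block averages at different rates is related to sliding and multi-timescale methods [21], [22], whose schedules are fixed beforehand. Our rates must follow the iterate.

**Our contributions.** We give a deterministic algorithm that solves every game of the form (1) in $N^{1+o(1)}/\varepsilon$ operations, and in $\tilde O(N/\varepsilon)$ operations when the depth is polylogarithmic. The main observation is that, in a suitable entropy geometry, the local smoothness constants of the terms in (1) average at most one at *every* pair of strategies. Individual constants can be large, and which ones are large changes as the strategies move. Censoring makes the cost depend on the average instead of the maximum.

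**Notation.** Vectors are bold, and $\tilde O$ hides logarithmic factors. For $a\ge0$ and $b>0$, let $d(a,b)\triangleq a\ln(a/b)-a+b\ge0$. Real arithmetic, comparisons, $\exp$ and $\ln$ have unit cost. Throughout, $0<\varepsilon\le1$.

## II. Censored Mirror Prox Method

We first put the strategy sets in a convenient form.

**Definition 1.** A *tree game* consists of two full binary trees, one per player, and numbers $c_z>0$ and $u_z\in[-1,1]$. The leaves of tree $i$ are $z^i$, one for each $z\in\mathcal Z$. Each internal node is a *choice* node or a *copy* node. A *flow* assigns nonnegative values to the nodes so that:

- the root has value one;
- the children of a choice node sum to its value;
- both children of a copy node equal its value.

The strategies $\mathbf x$ and $\mathbf y$ are the leaf values of flows in the two trees, and (2) must hold for all of them. The larger of the two heights is $H$.

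Appendix A shows that a perfect-recall game with at most $D$ moves per player on any play is a tree game with

$$H\le 2D+1+\log_2N. \tag{3}$$

Let $\mathcal L(v)$ be the set of leaves below node $v$, and let $N_v=|\mathcal L(v)|$. Let $\mathcal L$ contain the leaves of both trees, and let $\mathcal B$ contain all children of choice nodes. For $j\in\mathcal B$ with parent $v$, put $\alpha_j=N_j/N_v$. The *balanced* flow $\boldsymbol\nu$ splits in these proportions, similarly to the sampling policies of [11], [12].

We describe a pair of flows by its nodewise ratio $\mathbf p$ to $\boldsymbol\nu$. The feasible set $\mathcal P$ consists of the vectors $\mathbf p\ge0$ with value one at both roots, $p_j=p_v$ for the children of a copy node $v$, and $\sum_j\alpha_jp_j=p_v$ at a choice node $v$. Define

$$m_z=m_{z^1}=m_{z^2}\triangleq c_z\nu_{z^1}\nu_{z^2},\qquad m_v\triangleq\sum_{\ell\in\mathcal L(v)}m_\ell .$$

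Then $f=\sum_zm_zu_zp_{z^1}p_{z^2}$, and $m_v=1$ at both roots. Appendix A proves that, for all $\mathbf p\in\mathcal P$ and all nodes $v$,

$$\sum_{\ell\in\mathcal L(v)}p_\ell=N_vp_v,\qquad \sum_{\ell\in\mathcal L(v)}m_\ell p_\ell=m_vp_v. \tag{4}$$

It also proves that $m_j=\alpha_jm_v$ whenever $j$ is a child of a choice node $v$.

Consider classical mirror prox [4] with the regularizer $\sum_{v\in\mathcal L}m_vd(p_v,1)$. Relative to this regularizer, term $z$ has local smoothness at most $\sqrt{p_{z^1}p_{z^2}}$. A common step size is governed by the largest of these numbers, which can be polynomial in $N$. By (4), however, their sum is at most $N$. CMP therefore gives each term its own step size and its own clock.

Worker $z$ is responsible for the leaves $z^1$ and $z^2$. If $v$ is one of them, $v'$ denotes the other. Put $s_{z^1}=u_z$ and $s_{z^2}=-u_z$. The worker holds its last transmitted values $\hat p_{z^1},\hat p_{z^2}>0$ and the rate

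$$w_z=w_{z^1}=w_{z^2}\triangleq\max\{1,\,4\hat p_{z^1},\,4\hat p_{z^2}\}. \tag{5}$$

At virtual time $t$, the server's iterate is

$$\textbf{CMP-update}\qquad \mathbf p(t)=\arg\min_{\mathbf p\in\mathcal P}\Phi_t(\mathbf p),$$

$$\Phi_t(\mathbf p)\triangleq\sum_{v\in\mathcal L}m_v\big[s_v\hat p_{v'}p_v+w_vd(p_v,\hat p_v)\big]+\sum_{j\in\mathcal B}m_j\lambda_jd(p_j,b_j). \tag{6}$$

The first sum aggregates stale gradients and proximal terms. The second sum is a padding, specified below, that makes (6) cheap to solve. The iterate changes only when some worker transmits.

A *block* of a worker is the interval between two of its consecutive transmissions, with the first block starting at time zero. Suppose the current block of worker $z$ began at $t_0$. Write $h=t-t_0$ and $I_v=\int_{t_0}^tp_v(\tau)\,d\tau$. The worker is silent as long as it satisfies the **CMP-skip condition**

$$w_zh<1,\qquad I_{z^1}<\tfrac14,\qquad I_{z^2}<\tfrac14. \tag{7}$$

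At the first time (7) fails, it computes, for $v\in\{z^1,z^2\}$,

$$\Delta_v=I_v-h\hat p_v,\qquad \tilde p_v=\hat p_v+w_z\Delta_v,\qquad \hat p_v^+=\tilde p_v\,e^{-s_v\Delta_{v'}}. \tag{8}$$

It then transmits $\hat p_v^+$ in place of $\hat p_v$ and resets its rate by (5). The quantity $s_v\Delta_{v'}$ is the gradient error accumulated during the silence. The last step of (8) corrects for it, in the manner of Tseng's forward–backward–forward method [23].

It remains to define the padding. Put $\rho_v=w_v$ at leaves. At an internal node $v$ with children $j$, put

$$\rho_v=\begin{cases}\sum_jm_j\rho_j/m_v,&v\text{ a copy node},\\ \max_j\rho_j,&v\text{ a choice node}.\end{cases} \tag{9}$$

For a child $j$ of a choice node $v$, let $\lambda_j=\rho_v-\rho_j\ge0$. This gives both children the same effective entropy weight, which is the condition behind the dilatable global entropy of [8].

A block of $j$ ends whenever a worker with a leaf below $v$ transmits. The server then uses the value of $\lambda_j$ held during that block to set

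$$b_j^+=b_j+\lambda_j\int_{\text{block}}\big(p_j(t)-b_j\big)\,dt. \tag{10}$$

The complete method is Algorithm 1. Simultaneous transmissions are handled one at a time, in any order.

> **Algorithm 1: CMP**
>
> **Input:** a tree game and a horizon $T>0$.
> **Initialize:** $t=0$, $\hat p_v=1$ for $v\in\mathcal L$, and $b_j=1$ for $j\in\mathcal B$.
>
> 1. **while** (7) fails for some worker before time $T$ **do**
> 2. &emsp;Advance $t$ to the first failure, say that of worker $z$.
> 3. &emsp;Apply (10) to the children of all choice nodes above $z^1$ and $z^2$.
> 4. &emsp;Update worker $z$ by (8) and (5).
> 5. &emsp;Update the weights (9) and the iterate (6).
> 6. **end while**
> 7. Return the strategies $(\bar{\mathbf x},\bar{\mathbf y})$ represented by $\frac1T\int_0^T\mathbf p(t)\,dt$.

## III. Convergence and Complexity Analysis

The first lemma shows that (7) certifies an entropy version of the censoring inequality in [1]. The error caused by a worker's silence is at most half of the movement during the same block.

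**Lemma 1.** *All values $\hat p_v$, $\tilde p_v$ and $b_j$ remain positive. A block of $j\in\mathcal B$ of length $h$ satisfies $\lambda_jh\le1$. In every block of worker $z$, for $v\in\{z^1,z^2\}$, we have $|\Delta_v|\le1/4$, $\tilde p_v\le w_z/2$, and*

$$d(\tilde p_v,\hat p_v^+)\le\tfrac12\,d(\tilde p_{v'},\hat p_{v'}). \tag{11}$$

*These statements also hold for a block that is closed early.*

*Proof:* See Appendix B.

For a comparison point $\mathbf q\in\mathcal P$, define the Lyapunov function

$$\mathbb L(\mathbf q)\triangleq\sum_{v\in\mathcal L}m_vd(q_v,\hat p_v)+\sum_{j\in\mathcal B}m_jd(q_j,b_j). \tag{12}$$

The rates do not appear in (12), so changing them costs nothing in the analysis. Let $\mathbb L_0$ be the initial value. Let $\mathbb L_T$ be the value after all open blocks are closed at time $T$ by (8) and (10).

**Lemma 2.** *If $\mathbf q\in\mathcal P$ represents $(\mathbf x',\mathbf y')$, then*

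$$T\big[f(\bar{\mathbf x},\mathbf y')-f(\mathbf x',\bar{\mathbf y})\big]\le\mathbb L_0(\mathbf q)-\mathbb L_T(\mathbf q). \tag{13}$$

**Theorem 1 (convergence).** *For every tree game, the output of CMP satisfies*

$$\operatorname{gap}(\bar{\mathbf x},\bar{\mathbf y})\le\frac{2(H+1)(1+\ln N)}{T}.$$

Both statements are proved in Appendix C. The next lemma shows that an average worker transmits only a constant number of times per unit of virtual time.

**Lemma 3.** *The number $S_z$ of transmissions of worker $z$ satisfies*

$$S_z\le2+36\int_0^T\big(1+p_{z^1}(t)+p_{z^2}(t)\big)\,dt.$$

*Consequently CMP terminates, and $\sum_zS_z\le2N+108NT$.*

*Proof:* See Appendix D.

Few transmissions do not by themselves imply a short running time. One transmission can change $\Theta(N)$ coordinates of $\mathbf p$, and testing (7) for every worker would be too expensive. Both tasks can be done implicitly.

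**Lemma 4.** *CMP can be implemented with $O(H)$ operations per transmission, plus $O(N)$ operations for initialization and output.*

*Proof:* See Appendix E.

**Theorem 2 (bounded depth).** *An $\varepsilon$-equilibrium of a tree game can be computed deterministically in $O(NH^2\log N/\varepsilon)$ operations. For a two-player zero-sum perfect-recall game with at most $D$ moves per player, the cost is*

$$O\!\left(\frac{N(D+\log N)^2\log N}{\varepsilon}\right).$$

*Proof:* Take $T=2(H+1)(1+\ln N)/\varepsilon$ in Theorem 1, and apply Lemmas 3 and 4. The second statement follows from (3), since the conversion in Appendix A costs $O(N\log N)$. ∎

**Theorem 3 (arbitrary depth).** *An $\varepsilon$-equilibrium of any two-player zero-sum perfect-recall game with $N$ terminal histories and payoffs in $[-1,1]$ can be computed deterministically in*

$$\frac N\varepsilon\,\exp\!\Big(O\big(\sqrt{\log N\,\log\log N}\big)\Big)=\frac{N^{1+o(1)}}{\varepsilon}$$

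*operations.*

*Proof:* See Appendix F.

## IV. Comparison with Existing Bounds

Table I compares worst-case guarantees for general games. No numerical experiments are reported.

**Table I.** Cost of computing an $\varepsilon$-equilibrium.

| Method | Guarantee | Deterministic |
|---|---|---|
| Dilated entropy [9] | $\tilde O(N\log\lvert\mathcal V\rvert/\varepsilon)$ | yes |
| Balanced sampling [12] | $\tilde O(Dn/\varepsilon^2)$ sampled plays | no |
| CMP, Theorem 2 | $\tilde O(ND^2/\varepsilon)$ | yes |
| CMP, Theorem 3 | $N^{1+o(1)}/\varepsilon$ | yes |

For example, suppose $n=\Theta(N)$, $D=O(\log N)$, $\log|\mathcal V|=\Theta(\sqrt N)$ and $\varepsilon=N^{-1/2}$. The first two bounds and the linear programming bound [14] are then at least of order $N^2$. The CMP bound is $\tilde O(N^{3/2})$. Sampling remains preferable when $\varepsilon\gg n/N$, and linear programming remains preferable at very high accuracy.

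The exponent of $N$ cannot be lowered for deterministic algorithms. Let player 1 choose one of $N$ outcomes, and let every payoff that is read equal zero. If two payoffs stay unread, one of those outcomes receives probability at most $1/2$. Setting its payoff to $-1$ and all others to zero makes the gap at least $1/2$.

## V. Conclusion

Zero-sum extensive-form games with perfect recall can be solved deterministically at rate $1/\varepsilon$ in time almost linear in their size. Censoring lets each terminal history be updated at a frequency set by its current reach relative to balanced play, and these frequencies have a bounded average.

The bounds count real operations, and finite-precision behavior has not been analyzed. We do not claim that the dependence on $\varepsilon$ is optimal. A natural next question is whether randomization gives $\tilde O(N+\sqrt{Nn}/\varepsilon)$ time, as it does for matrix games [16].

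## Appendix A: Proof of the Preliminary Facts

*Conversion to a tree game.* For each player, form the following tree [2].

- The root is the empty sequence of own moves.
- A sequence is a copy node. Its children are the player's information sets and the terminal histories that are reached with exactly that sequence of own moves.
- An information set is a choice node. Its children are the sequences ending in its actions.

Perfect recall makes this a tree with leaf set $\mathcal Z$ and height at most $2D+1$. Every behavior strategy gives a flow. Conversely, a flow gives a behavior strategy by taking ratios at choice nodes, arbitrarily where the flow is zero. Hence (2) holds for all flows.

For the children $j$ of a node $v$, the lengths $\lceil\log_2(N_v/N_j)\rceil$ satisfy Kraft's inequality. So $v$ can be replaced by a binary tree of nodes of its own type, with $j$ at depth at most $1+\log_2(N_v/N_j)$. Suppress all nodes with one child. The attainable leaf values are unchanged. The logarithms telescope along each path, which gives (3). The construction takes $O(N\log N)$ operations.

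*Proof of (4).* The first identity follows by induction from the leaves, because $\sum_jN_jp_j=N_vp_v$ at both types of node.

For the second, apply (2) with the opponent playing $\boldsymbol\nu$. This shows that $\sum m_\ell p_\ell=1$ over the leaves of either tree, for every $\mathbf p\in\mathcal P$. If $p_v=0$, the identity is trivial. Otherwise, the vector equal to $\mathbf p/p_v$ on the subtree of $v$ and to one elsewhere lies in $\mathcal P$. Comparing it with the all-ones vector gives $\sum_{\ell\in\mathcal L(v)}m_\ell p_\ell/p_v=m_v$.

Finally, (4) gives $m_vp_v=\sum_jm_jp_j$. At a choice node take $p_v=1$, $p_j=1/\alpha_j$, and zero at the other child. This gives $m_j=\alpha_jm_v$. ∎

## Appendix B: Proof of Lemma 1

We argue by induction over transmissions. While all $\hat p_v$ and $b_j$ are positive, the minimizer in (6) is positive by the explicit formula (18) below.

Consider a worker block and write $w=w_z$. By (5), (7) and continuity,

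$$wh\le1,\qquad I_v\le\tfrac14,\qquad \hat p_v\le w/4.$$

Thus $\tilde p_v=(1-wh)\hat p_v+wI_v$ is an average of positive numbers and is at most $w/2$. Both $I_v$ and $h\hat p_v$ lie in $[0,1/4]$, so $|\Delta_v|\le1/4$.

Put $g=s_v\Delta_{v'}$. Since $e^{-g}-1+g\le g^2$ for $|g|\le1$,

$$d(\tilde p_v,\hat p_v^+)=\tilde p_v(e^{-g}-1+g)\le\tfrac w2\Delta_{v'}^2 .$$

Taylor's theorem gives $d(a,b)\ge(a-b)^2/(2\max\{a,b\})$. Therefore

$$d(\tilde p_{v'},\hat p_{v'})\ge\frac{(w\Delta_{v'})^2}{w}=w\Delta_{v'}^2 .$$

These two estimates prove (11).

Now consider a block of $j\in\mathcal B$, with parent $v$ and length $h$. No rate below $v$ changes during this block, so $\lambda_j$ is constant. Let $z$ have the largest rate among the workers below $v$. By (9), $\lambda_j\le\rho_v\le w_z$. The block of $j$ lies inside a block of $z$, so $h\le1/w_z$ and $\lambda_jh\le1$. Hence (10) is also an average of positive numbers. ∎

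## Appendix C: Proofs of Lemma 2 and Theorem 1

Direct expansion shows that, for $a,b>0$ and $q\ge0$,

$$(a-q)\ln(a/b)=d(a,b)+d(q,a)-d(q,b). \tag{14}$$

This expression is convex in $a$ and vanishes at $a=b$. Take an interval of length $h$, a positive function $p$ on it, and $\omega\ge0$ with $\omega h\le1$. Put $\tilde a=b+\omega\int(p-b)\,dt$. Jensen's inequality, with mass $1-\omega h$ placed at $b$, gives

$$\omega\int(p-q)\ln\frac pb\,dt\ \ge\ d(\tilde a,b)+d(q,\tilde a)-d(q,b). \tag{15}$$

*A worker block.* Sums in this step run over $v\in\{z^1,z^2\}$, and integrals run over the block. The error from using stale gradients is

$$E\triangleq\int\sum_vs_v(p_{v'}-\hat p_{v'})(p_v-q_v)\,dt .$$

Since $s_{v'}=-s_v$, we have $\sum_vs_v\xi_{v'}\xi_v=0$ for every $\boldsymbol\xi$. Use this first with $\xi_v=p_v-\hat p_v$ and then with $\xi_v=\Delta_v$. The result is

$$E=\sum_vs_v\Delta_{v'}(\hat p_v-q_v)=\sum_vs_v\Delta_{v'}(\tilde p_v-q_v).$$

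By (8), $s_v\Delta_{v'}=\ln(\tilde p_v/\hat p_v^+)$. Equations (14) and (11) now give

$$\begin{aligned}E&=\sum_v\big[d(\tilde p_v,\hat p_v^+)+d(q_v,\tilde p_v)-d(q_v,\hat p_v^+)\big]\\&\le\sum_v\big[d(\tilde p_v,\hat p_v)+d(q_v,\tilde p_v)-d(q_v,\hat p_v^+)\big].\end{aligned}$$

Bound the first two terms by (15), with $\omega=w_z$, $b=\hat p_v$ and $\tilde a=\tilde p_v$. Substituting the definition of $E$ yields

$$\begin{aligned}\int\sum_vs_vp_{v'}(p_v-q_v)\,dt\le{}&\int\sum_v\Big(s_v\hat p_{v'}+w_z\ln\frac{p_v}{\hat p_v}\Big)(p_v-q_v)\,dt\\&+\sum_v\big[d(q_v,\hat p_v)-d(q_v,\hat p_v^+)\big].\end{aligned}\tag{16}$$

*A block of $j\in\mathcal B$.* Lemma 1 allows (15) with $\omega=\lambda_j$, $b=b_j$ and $\tilde a=b_j^+$. Dropping $d(b_j^+,b_j)\ge0$ gives

$$0\le\int\lambda_j\ln\frac{p_j}{b_j}\,(p_j-q_j)\,dt+d(q_j,b_j)-d(q_j,b_j^+). \tag{17}$$

*Summation.* Multiply (16) by $m_z$ and (17) by $m_j$, and add over all blocks in $[0,T]$. There are finitely many by Lemma 3, whose proof does not use this appendix.

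The divergence terms telescope to $\mathbb L_0(\mathbf q)-\mathbb L_T(\mathbf q)$. The integrals on the right add up to

$$\int_0^T\big\langle\nabla\Phi_t(\mathbf p(t)),\mathbf p(t)-\mathbf q\big\rangle\,dt,$$

which is nonpositive because $\mathbf p(t)$ minimizes $\Phi_t$ on $\mathcal P$. The left sides add up to

$$\int_0^T\sum_zm_zu_z\big(p_{z^1}q_{z^2}-q_{z^1}p_{z^2}\big)\,dt=T\big[f(\bar{\mathbf x},\mathbf y')-f(\mathbf x',\bar{\mathbf y})\big].$$

This proves Lemma 2.

For Theorem 1, the first identity in (4) gives $q_v\le N$. Hence $d(q_v,1)\le q_v\ln N+1$. Let $\mathcal A$ be a set of nodes of one tree, none an ancestor of another. The second identity in (4) gives $\sum_{\mathcal A}m_vq_v\le1$ and $\sum_{\mathcal A}m_v\le1$. Therefore

$$\sum_{v\in\mathcal A}m_vd(q_v,1)\le1+\ln N.$$

In each tree, the leaves form one such set, and the nodes of $\mathcal B$ split by depth into at most $H$ more. Thus $\mathbb L_0(\mathbf q)\le2(H+1)(1+\ln N)$. Since $\mathbb L_T\ge0$, maximizing (13) over $\mathbf q$ finishes the proof. ∎

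## Appendix D: Proof of Lemma 3

Fix a worker $z$. Call a completed block *large* if $h+I_{z^1}+I_{z^2}\ge1/12$, and *small* otherwise. The number $K$ of large blocks satisfies

$$K\le12\int_0^T(1+p_{z^1}+p_{z^2})\,dt.$$

After any block, Lemma 1 gives $4\hat p_v^+\le2e^{1/4}w_z<4w_z$. So the new rate is at most $4w_z$.

A small block has $I_{z^1},I_{z^2}<1/4$, so it must have ended with $w_zh=1$. It follows that $w_z>12$ and $\tilde p_v=w_zI_v<w_z/12$. Then $4\hat p_v^+<e^{1/4}w_z/3<w_z/2$, so the new rate is at most $w_z/2$.

The quantity $\log_2w_z$ starts at 2 and is never negative. It rises by at most 2 after a large block and falls by at least 1 after a small one. Hence there are at most $2+2K$ small blocks, and $S_z\le2+3K$.

By (4), $\sum_z(1+p_{z^1}+p_{z^2})=3N$ at all times, which gives the total bound. The argument applies to every finite initial part of the execution, so infinitely many transmissions cannot occur before $T$. ∎

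## Appendix E: Proof of Lemma 4

*Solving (6).* Fix $p_v=a$. Minimize the terms of $\Phi_t$ that belong to the subtree of $v$, leaving out the padding term of $v$ itself. We claim that the minimum is

$$m_v(\rho_v\,a\ln a+\beta_va)+\text{constant}$$

for a number $\beta_v$ that can be computed from the children of $v$ in $O(1)$ operations.

At a leaf, the claim holds with $\beta_v=s_v\hat p_{v'}-w_v(1+\ln\hat p_v)$. At a copy node, it holds with $\beta_v=\sum_jm_j\beta_j/m_v$.

At a choice node, put $\gamma_j=\beta_j-\lambda_j(1+\ln b_j)$. Since $\rho_j+\lambda_j=\rho_v$, child $j$ and its padding contribute $m_j(\rho_vp_j\ln p_j+\gamma_jp_j)$, up to a constant. Write $p_j=a\pi_j/\alpha_j$ for a probability vector $\boldsymbol\pi$. Using $m_j=\alpha_jm_v$, the total becomes

$$m_va\Big[\rho_v\ln a+\sum_j\pi_j\Big(\rho_v\ln\frac{\pi_j}{\alpha_j}+\gamma_j\Big)\Big].$$

It is minimized by $\pi_j\propto\alpha_je^{-\gamma_j/\rho_v}$. This proves the claim, with

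$$\beta_v=-\rho_v\ln\sum_j\alpha_je^{-\gamma_j/\rho_v},\qquad \mu_j\triangleq\frac{p_j}{p_v}=e^{(\beta_v-\gamma_j)/\rho_v}>0. \tag{18}$$

For a child of a copy node put $\mu_j=1$. The server stores the multipliers $\mu_j$ instead of $\mathbf p$. A transmission by $z$ changes $\rho$ and $\beta$ only on the two paths from the roots to $z^1$ and $z^2$. It changes $\lambda$, $b$ and $\mu$ only at children of nodes on these paths.

*Maintaining integrals.* Define the clock $\tau_v(t)=\int_0^tp_v$. At a root, $\tau_v=t$. For a child $j$ of $v$, the relation

$$\tau_j=\mu_j\tau_v+o_j \tag{19}$$

holds with a constant offset $o_j$ for as long as $\mu_j$ is unchanged. The server stores $o_j$. It also stores the time and clock values at the start of each open block. One descent along the two paths then gives every integral needed in (8) and (10).

*Finding the next transmission.* The deadlines $t_0+1/w_z$ are kept in a binary heap. For the other two tests in (7), each leaf stores the alarm value $A_v=\tau_v(t_0)+1/4$. Each internal node stores

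$$A_v=\min_j\frac{A_j-o_j}{\mu_j},$$

together with a minimizing child. By (19) and induction, $A_v$ is the reading of $\tau_v$ at which the first alarm below $v$ goes off, if no transmission intervenes. The next transmission time is therefore the minimum of the two root alarms and the earliest deadline. The heap or the stored children identify the worker.

*Processing a transmission.* Descend the two paths and evaluate the clocks of the path nodes and their children. Apply (10), (8) and (5). Then ascend, recomputing $\rho$, $\lambda$, $\beta$ and $\mu$. During the ascent, reset the offsets so that the clock values in (19) are preserved, and recompute the alarms.

Everything stored inside an off-path subtree remains valid, because it is expressed in the clock of that subtree's root. The work is $O(H)$, plus $O(\log N)=O(H)$ for the heap. Initialization and the final evaluation of all $\tau_v(T)/T$ take a constant number of traversals. ∎

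## Appendix F: Proof of Theorem 3

We reduce the heights of the two trees at the price of repeating leaves. The construction is a size–depth tradeoff for formulas in the style of [24], [25], and we give it in full.

Allow several leaves of a tree to carry the same label $z$, and let $x_z$ be their total flow. Each subtree then defines a convex set of vectors in $\mathbb R^{\mathcal Z}$:

- a leaf defines a single coordinate vector;
- a copy node defines the Minkowski sum $X+X'$ of the sets of its children;
- a choice node defines $X\vee X'\triangleq\operatorname{conv}(X\cup X')$.

Both operations are associative and commutative, and $+$ distributes over $\vee$. Rewriting a tree by these laws preserves its strategy set.

*Chains.* Put $L=\lceil\log_2N\rceil+1$. Consider a composition of $r\le N$ maps, each of the form $Y\mapsto Y+S$ or $Y\mapsto Y\vee S$ for its own *side tree* $S$. Any such composition has the form $Y\mapsto(Y+A)\vee B$, where $A=\{\mathbf 0\}$ or $B=\emptyset$ means that the operand is omitted. Indeed, applying $(A_2,B_2)$ and then $(A_1,B_1)$ gives

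$$A=A_2+A_1,\qquad B=(B_2+A_1)\vee B_1 .$$

Split the composition into halves recursively. Each of the $\lceil\log_2r\rceil$ rounds adds at most two to the depth. A side tree occurs at most once in any $A$, so each round adds at most one occurrence of it. The composition therefore equals a formula of depth at most $2L$, in which $Y$ occurs once and each side tree occurs at most $L$ times.

*Whole trees.* Fix an integer $k\ge2$. Give node $v$ the level $\lfloor\log_k(N/N_v)\rfloor$, so that there are at most $J=1+\lfloor\log_kN\rfloor$ levels. Call a node a *link* if exactly one of its children has its level. A *chain* is a maximal path of links within one level. The other children of its links are its side trees. Rewrite every chain as above, working from the bottom up.

Consider a root-to-leaf path of the original tree. A node of level $i$ has $N/k^{i+1}<N_v\le N/k^i$. If both its children have level $i$, then the leaf count drops by more than $N/k^{i+1}$ when the path passes through it. So the path contains fewer than $k$ such nodes in each level. It follows that, in each level, the path meets at most $k$ chains and at most $k$ other nodes.

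The path enters a side tree at most once per level, since doing so raises the level. Hence the rewritten tree has height at most $3kLJ$, and each label occurs at most $R=L^J$ times.

Choose $k=\lceil\exp\sqrt{\ln N\ln L}\,\rceil$. Then both $3kLJ$ and $R$ are $\exp(O(\sqrt{\log N\log\log N}))$.

*The new game.* Rewrite both players' trees. Create a terminal $(z,i,j)$, with data $c_z$ and $u_z$, for each occurrence $i$ of $z$ in the first tree and each occurrence $j$ in the second. Replace occurrence $i$ in the first tree by a balanced tree of copy nodes whose leaves are the terminals $(z,i,j)$ for all $j$. Do the symmetric replacement in the second tree.

Because

$$\sum_{i,j}x_{z,i}\,y_{z,j}=x_zy_z,$$

both (1) and (2) are preserved. The result is a tree game with at most $NR^2$ terminals and height at most $3kLJ+\lceil\log_2R\rceil$. It can be built in time linear in its size, up to logarithmic factors.

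Summing over occurrences maps the new strategy sets onto the original ones and preserves $f$. It therefore preserves the gap. Apply Theorem 2 to the new game and sum over occurrences. One bottom-up pass recovers the original flows, and hence behavior strategies. The total cost is as stated. ∎

## References

[1] Y. Chen, R. S. Blum, and B. M. Sadler, "Communication-efficient federated learning using censored heavy ball descent," arXiv:2209.11944, 2022.

[2] B. von Stengel, "Efficient computation of behavior strategies," *Games Econ. Behav.*, 1996.

[3] D. Koller, N. Megiddo, and B. von Stengel, "Efficient computation of equilibria for extensive two-person games," *Games Econ. Behav.*, 1996.

[4] A. Nemirovski, "Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems," *SIAM J. Optim.*, 2004.

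[5] M. Zinkevich, M. Johanson, M. Bowling, and C. Piccione, "Regret minimization in games with incomplete information," *NIPS*, 2007.

[6] S. Hoda, A. Gilpin, J. Peña, and T. Sandholm, "Smoothing techniques for computing Nash equilibria of sequential games," *Math. Oper. Res.*, 2010.

[7] C. Kroer, K. Waugh, F. Kılınç-Karzan, and T. Sandholm, "Faster algorithms for extensive-form game solving via improved smoothing functions," *Math. Program.*, 2020.

[8] G. Farina, C. Kroer, and T. Sandholm, "Better regularization for sequential decision spaces: Fast convergence rates for Nash, correlated, and team equilibria," *EC*, 2021.

[9] Z. Fan, C. Kroer, and G. Farina, "On the optimality of dilated entropy and lower bounds for online learning in extensive-form games," *NeurIPS*, 2024.

[10] M. Lanctot, K. Waugh, M. Zinkevich, and M. Bowling, "Monte Carlo sampling for regret minimization in extensive games," *NIPS*, 2009.

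[11] Y. Bai, C. Jin, S. Mei, and T. Yu, "Near-optimal learning of extensive-form games with imperfect information," *ICML*, 2022.

[12] C. Fiegel, P. Ménard, T. Kozuno, R. Munos, V. Perchet, and M. Valko, "Adapting to game trees in zero-sum imperfect information games," *ICML*, 2023.

[13] Y. Zhou, T. Ren, J. Li, D. Yan, and J. Zhu, "Lazy-CFR: Fast and near-optimal regret minimization for extensive games with imperfect information," *ICLR*, 2020.

[14] M. B. Cohen, Y. T. Lee, and Z. Song, "Solving linear programs in the current matrix multiplication time," *STOC*, 2019.

[15] S. Dong, Y. T. Lee, and G. Ye, "A nearly-linear time algorithm for linear programs with small treewidth," *STOC*, 2021.

[16] Y. Carmon, Y. Jin, A. Sidford, and K. Tian, "Variance reduction for matrix games," *NeurIPS*, 2019.

[17] I. Karmarkar, L. O'Carroll, and A. Sidford, "Solving zero-sum games with fewer matrix-vector products," *FOCS*, 2025.

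[18] J. Sherman, "Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow," *STOC*, 2017.

[19] A. Sidford and K. Tian, "Coordinate methods for accelerating $\ell_\infty$ regression and faster approximate maximum flow," *FOCS*, 2018.

[20] T. Chen, G. B. Giannakis, T. Sun, and W. Yin, "LAG: Lazily aggregated gradient for communication-efficient distributed learning," *NeurIPS*, 2018.

[21] G. Lan and Y. Ouyang, "Mirror-prox sliding methods for solving a class of monotone variational inequalities," arXiv preprint, 2021.

[22] J. Zhang and P. Jaillet, "Multi-timescale primal dual hybrid gradient with application to distributed optimization," arXiv:2506.15387, 2025.

[23] P. Tseng, "A modified forward-backward splitting method for maximal monotone mappings," *SIAM J. Control Optim.*, 2000.

[24] R. P. Brent, "The parallel evaluation of general arithmetic expressions," *J. ACM*, 1974.

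[25] N. H. Bshouty, R. Cleve, and W. Eberly, "Size-depth tradeoffs for algebraic formulas," *SIAM J. Comput.*, 1995.
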